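# How Close Is Projection to Retraining? Near-Optimal Bounds for Graph Representation Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Projector (Cong and Mahdavi, 2023) unlearns nodes from a linear graph neural network by projecting the trained weights onto the span of the remaining features. The known bound on its distance to retraining grows exponentially with the number $T$ of gradient steps, and it does not vanish with the fraction $p$ of randomly deleted nodes. We determine the worst-case expected distance. Let $\tau=\min\{\eta T,1/\lambda\}$, where $\eta$ is the learning rate and $\lambda$ the regularization strength. For normalized features, fixed depth, small $p$ and large $\tau$, the distance is

$$\Theta\big(\min\{p\,\tau^{3/2},\ \sqrt p\,\tau^{3/4},\ \sqrt\tau\}\big).$$

At depth $L$, the fraction $p$ is replaced by $p\sqrt L$, up to a factor $\sqrt{\log(eL)}$. The upper bound holds on every graph, whatever its degrees. The lower bound holds for every unlearning method that does not read the edges, so Projector is minimax optimal among such methods at every fixed depth. We also prove that a Newton update can be polynomially worse.

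## 1 Introduction

When users withdraw from a network, a graph neural network (GNN) trained on their data has to be updated. Retraining is the reference solution, but it is expensive. Cheaper updates are hard to analyze because of *node dependency*: deleting one node changes the representations of all nodes within $L$ hops.

Cong and Mahdavi (2023) proposed Projector, an update for linear GNNs that never looks at the edges. Their main theorem compares its output $w_p$ with the retrained weights $w_u$ after $m$ random deletions:

$$\mathbb E\|w_p-w_u\|\le \eta\big((1+B_xB_wP_s)B_xP_d+G\big)\sum_{t=1}^T\big(1+\eta(\lambda+B_x^2P_s^2)\big)^{t-1}+\delta\eta Tm. \tag{1}$$

Here $B_x$ and $B_w$ bound the features and the weights. The constants $P_s$ and $P_d$ bound the rows of the $L$-step propagation matrix and their change, $G$ bounds a gradient sampling error, and $\delta$ bounds the distance from a deleted feature to the span of the remaining ones. This result leaves three questions.

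***Q1. How far from retraining can Projector be?*** The standard contraction argument for convex losses (Hardt et al., 2016) removes the exponential from (1). It leaves the constants $B_w$ and $P_d$, which hide the dependence on the training time, the depth and the size of the request. We eliminate these constants and obtain a rate with three regimes.

***Q2. Can a method that ignores the edges do better?*** It can gain at most a constant factor at fixed depth, and at most $O(\sqrt{\log(eL)})$ in general. We construct two graphs that such a method cannot distinguish and whose retrained models are far apart.

***Q3. Is projection ever provably better than a second-order update?*** Proposition 2 of Cong and Mahdavi (2023) approaches this question by comparing two upper bounds. We prove a lower bound for the Newton update, which gives an actual separation.

**Contributions.**

- We replace (1) by a bound with no exponential factor and no dependence on $B_w$, $P_s$, $P_d$, $G$ or $\delta$ (Theorem 1).
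- We prove a minimax lower bound that matches it in $m$, $n$, $T$, $\eta$, $\lambda$ and the feature scale, and in $L$ up to a logarithm (Theorem 2).
- We separate Projector from one-step Newton unlearning (Proposition 1).

## 2 Related work and backgrounds

**Exact unlearning.** GraphEraser (Chen et al., 2022) retrains only the affected shards of a graph. Gaur and Sharma (2026) use ridge classifiers, which can be re-solved in closed form. Both change the learning procedure, whereas we keep the logistic model of Cong and Mahdavi (2023).

**Approximate unlearning.** Guo et al. (2020) and Golatkar et al. (2020) unlearn by a Newton step. Chien et al. (2022) extend this to linear GNNs with row-normalized propagation. For one specified node $v$ among $n$ training nodes and $\lambda\le1$, their analysis bounds the update by $O(L\deg(v)/(\lambda^2n))$. Yi and Wei (2025) treat symmetric normalization, with bounds that depend on degrees and on the feature dimension. Dong et al. (2024, Theorem 2) bound the movement of the minimizer by $O\big(m/(\lambda n)+\sqrt{n_L/(\lambda n)}\big)$, where $n_L$ counts the training nodes within $L$ hops of the request. This is of the trivial order $\lambda^{-1/2}$ once $n_L$ is comparable to $n$.

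These results concern arbitrary requests, while (1) and our results concern random ones. For one random node and normalized features, our bound is $O\big(\sqrt{L\log(eL)}/(\lambda^{3/2}n)\big)$ on every graph.

**Stability.** Contraction and co-coercivity of gradient steps are standard tools (Hardt et al., 2016). Gao et al. (2021) study graph filters under random edge loss. Our reduction from many random deletions to one follows the average sensitivity framework of Varma and Yoshida (2021).

**Obstacle problems.** To control the depth, we use the decomposition behind the divisible sandpile (Levine and Peres, 2009). Its use for weak-type inequalities is known: Wang (2026) applies it to Riesz transforms on graphs, following work of Ouyang, Spector and Stockdale. Our addition is that a single decomposition controls the random walks on all node-deleted subgraphs at once.

## 3 Graph representation unlearning

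We fix the setting in Section 3.1, give the upper bound in Section 3.2, and give the lower bounds in Section 3.3.

### 3.1 Backgrounds

Let $A$ be the symmetric $0/1$ adjacency matrix of a graph on $\mathcal V$, with self-loops allowed. Let $D$ be its degree matrix and $P=D^{-1/2}AD^{-1/2}$, with $0^{-1/2}=0$. The rows of $X$ are the node features $x_i$. For a depth $L\ge1$, the representation $h_i$ is row $i$ of $P^LX$.

A set $\mathcal V_{\rm train}$ of $n$ nodes has labels $y_i\in\{\pm1\}$. The request $\mathcal V_{\rm delete}$ is a uniformly random subset of $\mathcal V_{\rm train}$ of size $m$, where $1\le m\le n/2$. Put $\mathcal V_{\rm remain}=\mathcal V_{\rm train}\setminus\mathcal V_{\rm delete}$, $r=n-m$ and $p=m/n$. Removing all edges at deleted nodes and renormalizing gives $P_u$ and $h_i^u$. With $\phi(t)=\log(1+e^{-t})$, the objectives are

$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i\in\mathcal V_{\rm train}}\phi(y_iw^\top h_i),\qquad F^u(w)=\frac\lambda2\|w\|^2+\frac1r\sum_{i\in\mathcal V_{\rm remain}}\phi(y_iw^\top h_i^u).$$

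The weights $w$ and $w_u$ result from $T$ gradient steps of size $\eta$ on $F$ and $F^u$, started at zero. We allow $\lambda=0$. When $\lambda>0$ we also allow $T=\infty$, which gives the exact minimizers. Projector returns the orthogonal projection $w_p$ of $w$ onto

$$\mathcal U=\operatorname{span}\{x_i:i\in\mathcal V\setminus\mathcal V_{\rm delete}\}.$$

Let $B>0$ satisfy $\|X\|_F^2\le nB^2$. If $\|x_i\|\le B_x$ for all $i$, one may take $B=B_x\sqrt{|\mathcal V|/n}$. Define

$$\tau=\min\{\eta T,1/\lambda\},\qquad \Lambda=\sqrt{L\log(eL)}.$$

### 3.2 On the effectiveness of Projector

Our only assumption is the usual smoothness condition on the learning rate. Cong and Mahdavi (2023) state such a condition for fine-tuning, and we need it for training as well.

**Assumption 1.** We have $\eta(\lambda+\beta)\le1$ for some $\beta$ such that $\frac1n\sum_{\mathcal V_{\rm train}}\|h_i\|^2\le\beta$ and, for every request, $\frac1r\sum_{\mathcal V_{\rm remain}}\|h_i^u\|^2\le2\beta$.

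Since $\|P\|,\|P_u\|\le1$ and $r\ge n/2$, the value $\beta=B^2$ satisfies both inequalities on every graph. Our rates are

$$\Delta_1(x)=\min\big\{xB^2\tau^{3/2},\ \sqrt{xB}\,\tau^{3/4},\ \sqrt\tau\big\},\qquad \Delta_2(x)=\min\big\{xB\tau^{3/2},\ \tau\big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold under Assumption 1.*

*(a) With $\epsilon^2=\mathbb E\,\frac1r\sum_{\mathcal V_{\rm remain}}\|h_i-h_i^u\|^2$,*

$$\mathbb E\|w_p-w_u\|\le\tau\Big(\frac32\epsilon+\frac{2\sqrt{\beta m}}n\Big).$$

*(b) If $B^2\tau\ge1$, then on every graph*

$$\mathbb E\|w_p-w_u\|\le C\Delta_1(p\Lambda),\qquad \mathbb E\|w_p-w_u\|^2\le C\Delta_2(p\Lambda).$$

*(c) If $B^2\tau\ge1$ and $\tilde w_p$ is obtained from $w_p$ by $K\ge1$ gradient steps of size $\eta$ on $F^u$, then*

$$\mathbb E\big[F^u(\tilde w_p)-F^u(w_u)\big]\le \frac{C(1-\eta\lambda)^{K/2}}{\eta K}\,\Delta_2(p\Lambda).$$

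The proof is in Appendix A.

Part (a) compares directly with (1). The proof of (1) uses $\|h_i-h_i^u\|\le B_xP_d$ for all nodes and all requests. A deleted node has $h_i^u=0$, so this forces $B_xP_d\ge\|h_i\|$ for every training node. Thus $P_d$ cannot tend to zero with $p$. It also follows that we may take $\beta\le2B_x^2P_d^2$, and then the bound in (a) is at most $3\tau B_xP_d$.

Part (b) is the main statement. It rests on three facts.

1. Projection never increases the distance to $w_u$.
2. A change of representations has two effects on the weights. The change in gradient directions accumulates linearly in time, while the change in margins accumulates under a square root.
3. On every graph, the expected average change of a representation is $O(p\Lambda B)$.

### 3.3 On the optimality of Projector

Call an unlearning method *edge-oblivious* if its output $\hat w$ is a possibly randomized function of $w$, $X$, the labels, $\mathcal V_{\rm train}$, $\mathcal V_{\rm delete}$ and the hyperparameters. Its running time is unrestricted. Projector is edge-oblivious.

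**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L\ge1$, $1\le m\le cn$, $\eta(\lambda+B^2)\le1$ and $B^2\tau\ge1/c$. Then every edge-oblivious method satisfies*

$$\sup\mathbb E\|\hat w-w_u\|\ge c\,\Delta_1(p\sqrt L),\qquad \sup\mathbb E\|\hat w-w_u\|^2\ge c\,\Delta_2(p\sqrt L).$$

*The suprema range over simple graphs with $n$ labeled nodes and features satisfying $\|X\|_F^2\le nB^2$ and $\max_i\|x_i\|\le B$.*

The proof is in Appendix B. The hard instances contain unlabeled nodes and have feature dimension $O(B^2\tau)$.

Together, the theorems quantify the cost of node dependency. If deletions leave the remaining representations unchanged, Theorem 1(a) gives error at most $2B\tau\sqrt m/n$. On general graphs, the worst-case error in the first regime exceeds this by a factor of order at least $B\sqrt{\tau Lm}$.

We finally consider the Newton update for $T=\infty$,

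$$w_N=w-[\nabla^2F^u(w)]^{-1}\nabla F^u(w).$$

This is the noise-free form of the updates of Guo et al. (2020), Golatkar et al. (2020) and Chien et al. (2022). It reads the edges, so Theorem 2 does not apply to it.

**Proposition 1.** *For every $L\ge1$ there is $c_L>0$ with the following property. If $T=\infty$, $1\le m\le c_Ln$ and $B^2\tau\ge1/c_L$, then some instance in the class of Theorem 2 has*

$$\mathbb E\|w_N-w_u\|\ge c_L\min\Big\{\frac{pB^2\tau^{3/2}}{\log(B^2\tau)},\ B\tau\Big\}.$$

For example, fix $L$ and let $B=1$ and $p=\lambda$. Projector has error $O(\lambda^{-1/4})$ on every graph, while the Newton update can have error $\Omega(\lambda^{-1/2}/\log(1/\lambda))$. This is a worst-case comparison, and the Newton update may still be better on a given graph. The proof is in Appendix C.

## 4 Conclusion

We determined the worst-case distance between Projector and retraining at every fixed depth, and showed that no edge-oblivious method improves on it. For growing depth, a gap of at most $\sqrt{\log(eL)}$ remains open. Our upper bounds on the distance also hold for the unchanged weights $w$. They therefore measure accuracy relative to retraining and are not a privacy certificate.

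## A Proof of Theorem 1

Let $w_t$ and $u_t$ be the iterates for $F$ and $F^u$. The sequence $w_t$ does not depend on the request. We take $T$ finite, since $T=\infty$ follows by a limit, and we may assume $\beta\le B^2$. Write

$$z_i=y_ih_i,\qquad z_i^u=y_ih_i^u,\qquad \epsilon_i=\|h_i-h_i^u\|,\qquad \operatorname{avg}=\frac1r\sum_{i\in\mathcal V_{\rm remain}}.$$

Put $\rho=1-\eta\lambda$ and $\tau_t=\eta\sum_{j<t}\rho^j$. Then $\tau_{t+1}=\rho\tau_t+\eta$, and $\tau_t\le\tau$ for $t\le T$. Since $\rho^T\le e^{-\eta\lambda T}$, we also have $\tau_T\ge\tau/2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### A.1 Removing the projection term

The columns of $P_u$ at deleted nodes vanish, so every $h_i^u$ lies in $\mathcal U$. By induction, so does every $u_t$. Pythagoras' theorem gives

$$\|w_p-w_u\|^2=\|w-w_u\|^2-\|w-w_p\|^2.$$

It therefore suffices to bound $\theta_T$, where $\theta_t=u_t-w_t$.

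**Lemma 1.** *Let $f$ be $(1/\eta)$-smooth, with $f(x)\ge\frac\lambda2\|x\|^2$ for all $x$. Its gradient iterates from zero satisfy $\|x_t\|^2\le2f(0)\tau$ for $t\le T$.*

*Proof.* Smoothness gives $f(x_{t+1})\le f(x_t)-\|x_{t+1}-x_t\|^2/(2\eta)$. Summing and applying Cauchy–Schwarz gives $\|x_t\|^2\le2\eta tf(0)$. Also $\frac\lambda2\|x_t\|^2\le f(x_t)\le f(0)$. ∎

Since $0\le\phi''\le1/4$, the lemma applies to $F$ and $F^u$. Both equal $\log2$ at zero, so

$$\|w_t\|^2,\ \|u_t\|^2\le\tfrac32\tau,\qquad \|\theta_t\|^2\le6\tau. \tag{2}$$

### A.2 Upper bound on $\|w_u-w\|$

Define the sampling error

$$\zeta_t=\operatorname{avg}\phi'(z_i^\top w_t)z_i-\frac1n\sum_{\mathcal V_{\rm train}}\phi'(z_i^\top w_t)z_i.$$

As $|\phi'|\le1$, the variance formula for sampling without replacement gives

$$\mathbb E\|\zeta_t\|\le\sqrt{\frac{m\beta}{r(n-1)}}\le\frac{2\sqrt{\beta m}}n\le2pB. \tag{3}$$

**Lemma 2.** *Let $M_t=\operatorname{avg}\min\{\epsilon_i\|w_t\|,\ \epsilon_i^2\|w_t\|^2/12\}$. Define $U_0=W_0=0$ and*

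$$U_{t+1}=\rho U_t+\eta(\operatorname{avg}\epsilon_i+\|\zeta_t\|),\qquad W_{t+1}=\rho W_t+2\eta M_t.$$

*Then $\|\theta_t\|\le U_t+\sqrt{W_t}$ for all $t$.*

*Proof.* Fix $t$. Put $c_i=\phi'(u_t^\top z_i^u)-\phi'(w_t^\top z_i)\in[-1,1]$ and $\gamma_i=w_t^\top(z_i^u-z_i)$. Then $\theta_{t+1}=\rho\theta_t-\eta v-\eta\xi$, where

$$v=\operatorname{avg}c_iz_i^u,\qquad \xi=\operatorname{avg}\phi'(w_t^\top z_i)(z_i^u-z_i)+\zeta_t.$$

The function $\phi'$ is increasing and $\frac14$-Lipschitz, so $c_i(u_t^\top z_i^u-w_t^\top z_i)\ge4c_i^2$. Hence

$$v^\top\theta_t\ge\operatorname{avg}(4c_i^2-|c_i\gamma_i|).$$

Cauchy–Schwarz gives $\|v\|^2\le2\beta\operatorname{avg}c_i^2$. Since $\eta\beta\le\rho$,

$$\|\rho\theta_t-\eta v\|^2\le\rho^2\|\theta_t\|^2+2\rho\eta\operatorname{avg}(|c_i\gamma_i|-3c_i^2)\le\rho^2\|\theta_t\|^2+2\eta M_t.$$

The last step uses $|c\gamma|-3c^2\le\min\{|\gamma|,\gamma^2/12\}$ for $|c|\le1$. By induction and the triangle inequality in $\mathbb R^2$,

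$$\|\theta_{t+1}\|\le\rho U_t+\sqrt{\rho^2W_t+2\eta M_t}+\eta\|\xi\|\le U_{t+1}+\sqrt{W_{t+1}}.\qquad∎$$

*Proof of part (a).* By (3), $\mathbb EU_T\le\tau(\epsilon+2\sqrt{\beta m}/n)$. By (2), $\mathbb EM_t\le\tau\epsilon^2/8$, so $\mathbb EW_T\le\tau^2\epsilon^2/4$. Lemma 2 and Jensen's inequality give the claim. ∎

### A.3 Random walks after one deletion

In this subsection the graph has no isolated nodes. Let $d_i$ be the degrees and $Q=D^{-1}A$. For a set $S$ and a function $g$ on the nodes, write

$$\operatorname{vol}(S)=\sum_{i\in S}d_i,\qquad |g|_1=\sum_id_i|g(i)|,\qquad |g|_2^2=\sum_id_ig(i)^2.$$

Let $d_i^v$ be the degrees after removing all edges at $v$, and let $\mathcal V_v=\{i:d_i^v\ge1\}$. On $\mathcal V_v$ we have $d_i^v=d_i-A_{iv}\ge d_i/2$. Let $Q_v$ be the random walk matrix of the remaining graph on $\mathcal V_v$. It is stochastic and preserves sums weighted by $d^v$. Finally, let

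$$\mathcal A=\{(i,v):A_{iv}=1,\ i\in\mathcal V_v\}.$$

**Lemma 3.** *For $g\ge0$ and an integer $M\ge1$,*

$$\sum_{s=0}^{M-1}\sum_{(i,v)\in\mathcal A}(Q_v^sg)(i)^2\le36M\log(eM)\,|g|_2^2.$$

*Proof.* **Step 1: time averages.** We claim that for every $\alpha>0$,

$$\#\Big\{(i,v)\in\mathcal A:\sum_{s<M}Q_v^sg(i)>3M\alpha\Big\}\le\frac{3|g|_1}\alpha. \tag{4}$$

Both sides add over components, so assume the graph is connected. Since $|\mathcal A|\le\operatorname{vol}(\mathcal V)$, we may also assume $|g|_1<\alpha\operatorname{vol}(\mathcal V)$. Minimize

$$\frac14\sum_{i,j}A_{ij}(\psi(i)-\psi(j))^2+\sum_id_i\psi(i)(\alpha-g(i))\qquad\text{over }\psi\ge0.$$

The objective grows quadratically on functions with minimum zero, and it grows linearly when a positive constant is added. Hence a minimizer $\psi$ exists.

Put $g_0=g-(I-Q)\psi$ and $\Omega=\{\psi>0\}$. The optimality conditions say that $g_0\le\alpha$, with equality on $\Omega$. Outside $\Omega$ we have $g_0=g+Q\psi\ge Q\psi\ge0$. Since $Q$ preserves degree-weighted sums, $|g_0|_1=|g|_1$. Thus $\operatorname{vol}(\Omega)\le|g|_1/\alpha$, and at most $2|g|_1/\alpha$ pairs in $\mathcal A$ have an endpoint in $\Omega$.

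Now fix $v\notin\Omega$. For $i\in\mathcal V_v$, the equality $\psi(v)=0$ gives

$$d_i(I-Q)\psi(i)=d_i^v(I-Q_v)\psi(i)+A_{iv}\psi(i).$$

Put $\kappa_v(i)=A_{iv}\psi(i)/d_i^v$. On $\mathcal V_v$ we obtain

$$g\le(d/d^v)\,g\le2\alpha+(I-Q_v)\psi+\kappa_v.$$

Applying $\sum_{s<M}Q_v^s$ and telescoping yields

$$\sum_{s<M}Q_v^sg\le2M\alpha+\psi+\sum_{s<M}Q_v^s\kappa_v.$$

If $i\notin\Omega$ and $(i,v)$ is counted in (4), the last sum exceeds $M\alpha$ at $i$. By Markov's inequality with the weights $d_i^v\ge1$, the number of such $i$ is at most

$$\frac1\alpha\sum_{i\in\mathcal V_v}d_i^v\kappa_v(i)\le\frac{d_v\,Q\psi(v)}\alpha\le\frac{d_vg_0(v)}\alpha.$$

The sum of these bounds over $v\notin\Omega$ is at most $|g|_1/\alpha$. This proves (4).

**Step 2: individual times.** Let $N(g,\alpha)$ count the triples $(i,v,s)$ with $(i,v)\in\mathcal A$, $s<M$ and $Q_v^sg(i)>\alpha$. A pair that occurs in at least $j$ triples has $\sum_sQ_v^sg(i)>j\alpha$. Applying (4) at level $j\alpha/(3M)$ gives

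$$N(g,\alpha)\le\sum_{j=1}^M\frac{9M|g|_1}{j\alpha}\le\frac{9M\log(eM)|g|_1}\alpha.$$

**Step 3: interpolation.** We finish with Marcinkiewicz's truncation argument. Since $Q_v$ is stochastic, $N(g,\alpha)\le N((g-\alpha/2)_+,\alpha/2)$. The sum in the lemma equals

$$\int_0^\infty2\alpha N(g,\alpha)\,d\alpha\le36M\log(eM)\int_0^\infty|(g-\alpha/2)_+|_1\,d\alpha=36M\log(eM)|g|_2^2.\qquad∎$$

### A.4 Upper bound on the change of representations

Let $P_v$ be the normalized adjacency matrix after removing all edges at $v$.

**Lemma 4.** *For every graph and every nonnegative vector $a\in\mathbb R^{\mathcal V}$,*

$$\sum_v\sum_{i\ne v}a_i\big\|[P_v^LX-P^LX]_i\big\|\le25\Lambda\|a\|\,\|X\|_F.$$

*Proof.* Isolated nodes contribute nothing, so discard them. Put $X_t=P^tX$, $f_t=D^{-1/2}X_t$ and $g=D^{-1/2}a$. Then $f_{t+1}=Qf_t$ and $|g|_2=\|a\|$. Let $S_v=\operatorname{diag}(\sqrt{d_i^v/d_i})$. For $i\ne v$ we have $0\le1-[S_v]_{ii}\le A_{iv}/d_i$. Telescoping gives

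$$P_v^LX-X_L=P_v^L(I-S_v)X+\sum_{t<L}P_v^{L-1-t}(P_vS_vX_t-S_vX_{t+1})-(I-S_v)X_L. \tag{5}$$

After weighting by $a$ and summing over $v$ and $i\ne v$, the last term contributes at most $\sum_ia_i\|[X_L]_i\|\le\|a\|\|X\|_F$.

Row $i$ of $P_vS_vX_t-S_vX_{t+1}$ vanishes for $i\notin\mathcal V_v$. For $i\in\mathcal V_v$ it equals

$$\frac{d_if_{t+1}(i)-A_{iv}f_t(v)}{\sqrt{d_i^v}}-\sqrt{d_i^v}\,f_{t+1}(i)=\frac{A_{iv}}{\sqrt{d_i^v}}\big(f_{t+1}(i)-f_t(v)\big).$$

The matrix $P_v$ is symmetric, nonnegative and supported on $\mathcal V_v\times\mathcal V_v$. Since $d_i\le2d_i^v$ there,

$$(P_v^sa)_i\le\sqrt{2d_i^v}\;Q_v^sg(i)\qquad(i\in\mathcal V_v,\ s\ge0).$$

Hence the first two terms of (5) contribute at most

$$\sqrt2\sum_{(i,v)\in\mathcal A}\Big(Q_v^Lg(i)\,\|f_0(i)\|+\sum_{t<L}Q_v^{L-1-t}g(i)\,\|f_{t+1}(i)-f_t(v)\|\Big). \tag{6}$$

We have $\sum_{\mathcal A}\|f_0(i)\|^2\le\|X\|_F^2$. Also $f_{t+1}(i)$ is the mean of $f_t$ over the neighbors of $i$, so

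$$\sum_{i,v}A_{iv}\|f_{t+1}(i)-f_t(v)\|^2=\|X_t\|_F^2-\|X_{t+1}\|_F^2.$$

These quantities sum over $t$ to at most $\|X\|_F^2$. By Cauchy–Schwarz and Lemma 3 with $M=L+1$, expression (6) is at most

$$12\sqrt{(L+1)\log(e(L+1))}\,\|a\|\|X\|_F\le24\Lambda\|a\|\|X\|_F.\qquad∎$$

Now reveal the deleted nodes one at a time. Given the earlier ones, the next is uniform on at least $n/2$ nodes. Apply Lemma 4 to each intermediate graph and use the triangle inequality. For every fixed $a\ge0$,

$$\mathbb E\operatorname{avg}a_i\epsilon_i\le\frac1r\cdot\frac{2m}n\cdot25\Lambda\|a\|\|X\|_F\le100\,p\Lambda B\,\frac{\|a\|}{\sqrt n}. \tag{7}$$

### A.5 Proof of part (b)

Taking $a$ to be the indicator of $\mathcal V_{\rm train}$ in (7) gives $\mathbb E\operatorname{avg}\epsilon_i\lesssim p\Lambda B$. With (2) and (3), this implies

$$\mathbb EU_T\lesssim p\Lambda B\tau,\qquad \mathbb EW_T\lesssim p\Lambda B\tau^{3/2}.$$

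Multiply the inequality of Lemma 2 by $\|\theta_T\|$ and use $2\|\theta_T\|\sqrt{W_T}\le\|\theta_T\|^2+W_T$. We get

$$\|\theta_T\|^2\le2\|\theta_T\|U_T+W_T\le2\sqrt{6\tau}\,U_T+W_T.$$

Together with (2), this proves $\mathbb E\|\theta_T\|^2\lesssim\Delta_2(p\Lambda)$. Jensen's inequality then gives the last two entries of $\Delta_1$.

For the first entry, the gradient step for $F^u$ is $\rho$-Lipschitz, because its Jacobian is symmetric with eigenvalues in $[0,\rho]$. Thus

$$\|\theta_{t+1}\|\le\rho\|\theta_t\|+\eta\|\nabla F^u(w_t)-\nabla F(w_t)\|.$$

The bounds $|\phi'|\le1$ and $\phi''\le1/4$ give

$$\|\nabla F^u(w_t)-\nabla F(w_t)\|\le\operatorname{avg}\epsilon_i\big(1+\tfrac14\|w_t\|\|h_i\|\big)+\|\zeta_t\|.$$

Apply (7) once more with $a_i=\|h_i\|$, for which $\|a\|\le\sqrt nB$. The right side then has expectation $\lesssim p\Lambda B(1+B\sqrt\tau)$. Since $B^2\tau\ge1$, we conclude that $\mathbb E\|\theta_T\|\lesssim p\Lambda B^2\tau^{3/2}$. ∎

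### A.6 Convergence rate for fine-tuning

Let $v_0=w_p,\dots,v_K=\tilde w_p$ be the fine-tuning iterates. Smoothness and $\lambda$-strong convexity give the standard inequality

$$2\eta\big(F^u(v_{j+1})-F^u(w_u)\big)\le\rho\|v_j-w_u\|^2-\|v_{j+1}-w_u\|^2.$$

Multiply by $\rho^{K-1-j}$ and sum over $j<K$. Since $F^u(v_j)$ is nonincreasing,

$$2\tau_K\big(F^u(\tilde w_p)-F^u(w_u)\big)\le\rho^K\|w_p-w_u\|^2.$$

The AM–GM inequality gives $\tau_K\ge\eta K\rho^{(K-1)/2}$. Part (c) now follows from part (b). ∎

## B Proof of Theorem 2

We make the model learn a large weight on coordinate $0$. Deleting certain nodes, called switches, slightly tilts many representations against that coordinate. The retrained model must then compensate on another coordinate, and an edge-oblivious method cannot tell which one.

Below, $e_0,e_1,\dots$ are the coordinate vectors, superscripts on weight vectors denote coordinates, and $\sigma(t)=1/(1+e^{-t})$.

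### B.1 The gadget

**Lemma 5.** *Let $k,\ell,s,j$ be positive integers, with $s$ a multiple of $k\ell$. Suppose that either $\ell=1$ and $c_0\le3^{-L-1}$, or $L\ge80\ell^2$ and $c_0\le1/12$.*

*There is a simple graph whose labeled nodes are $s$ "readers" and $k\ell$ "switches". The switches have zero features and a common label. At most $4s$ nodes have nonzero features, each equal to $-e_0$ or $e_j\pm e_0$.*

*After deleting any set of labeled nodes containing exactly $q$ switches, every remaining labeled node has $z_i^u=a_ie_0+b_ie_j$, where:*

- *(G1) $b_i\ge0$ and $a_i\ge-(q/k)b_i$.*
- *(G2) If $q\ge1$ and at least $s/2$ readers remain, every remaining reader has $b_i\ge c_0$ and $a_i\le-(c_0/k)b_i$.*

*Proof.* **First case: $\ell=1$.** Take $s/k$ cells. Each cell consists of blocks $\mathcal S_{-L-1},\dots,\mathcal S_{L+1}$ of $k$ nodes, with consecutive blocks completely joined. The nodes of $\mathcal S_0$ are readers with label $+1$. Join $k$ switches, labeled $-1$, to all nodes of every $\mathcal S_{-1}$. Join $k$ further unlabeled nodes to all nodes of every $\mathcal S_1$. The features are $-e_0$ on $\mathcal S_{-L}$, $e_j+e_0$ on $\mathcal S_L$, and zero elsewhere.

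The only nonzero features within distance $L$ of a switch are $-e_0$. So a switch has $b_i=0$ and $a_i\ge0$.

A walk of length $L$ from a reader reaches a nonzero feature only by going straight along its own cell. Suppose $k'$ readers remain in that cell. The degrees on these walks are $2k$, except that they are $\bar d=2k+k'$ on $\mathcal S_1$ and $\bar d-q$ on $\mathcal S_{-1}$. There are $k^L$ walks in each direction. Hence $3^{-L}\le b_i\le1$ and

$$a_i=-b_i\Big[\Big(1+\frac q{\bar d-q}\Big)^{\omega}-1\Big],$$

where $\omega=1/2$ if $L=1$ and $\omega=1$ otherwise. Since $k\le\bar d-q\le3k$ and $q\le k$, the bracket lies in $[q/(9k),\,q/k]$. This proves (G1) and (G2).

**Second case: $L\ge80\ell^2$.** Put $\nu=s/(k\ell)$. Take an unlabeled center $o$, and attach to it $s$ readers as leaves and $2k$ arms. To build an arm, take $\nu$ paths of length $4\ell$ from $o$. At each distance $2,4,\dots,2\ell$, merge the $\nu$ nodes at that distance into one *joint*.

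Nodes at distance greater than $2\ell$ have feature $e_j+e_0$ in $k$ *positive* arms and $e_j-e_0$ in $k$ *negative* arms. These are $4s$ nodes, and all other features are zero. The switches are the joints of the positive arms. All labels are $+1$.

Suppose $q'$ arms lose a joint. Then $q'\le\min\{q,k\}$, and $q'\ge1$ if $q\ge1$. A labeled node cut off from $o$ sees only the feature $e_j+e_0$, so it satisfies (G1). In the component of $o$, only intact arms carry features.

Fix a labeled node $i$ in that component. For each intact arm, sum $[P_u^L]_{iv}$ over the feature nodes $v$ of the arm. By symmetry, this sum has a common value $\pi$ for all intact arms not containing $i$. If $i$ lies in an intact arm, the value for that arm is $\pi+\pi'$ with $\pi'\ge0$. Indeed, a walk ending in a given other arm can be copied into the arm of $i$ after its last visit to $o$, and this map is injective and preserves weights. If $i$ lies in no intact arm, put $\pi'=0$. Then

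$$b_i=(2k-q')\pi+\pi',\qquad a_i=-q'\pi+\pi'.$$

This gives (G1). For readers $\pi'=0$, so $a_i\le-b_i/(2k)$ when $q\ge1$.

It remains to bound the common value $b$ of $b_i$ on the readers. The component of $o$ is bipartite and has $E\le9s$ edges. It is an edge-disjoint union of paths from $o$ of length at most $4\ell$. If $f(o)=0$, Cauchy–Schwarz along these paths gives

$$\sum_vd_vf(v)^2=\sum_{\{v,v'\}\text{ edge}}\big(f(v)^2+f(v')^2\big)\le16\ell^2\sum_{\{v,v'\}\text{ edge}}(f(v)-f(v'))^2,$$

where degrees are taken after deletion. By the Courant–Fischer theorem and bipartiteness, all eigenvalues of $P_u$ on this component, apart from the simple eigenvalues $\pm1$, have modulus at most $1-1/(16\ell^2)$.

Therefore $P_u^L$ is within $e^{-5}$, in operator norm, of the matrix whose $(i,v)$ entry is $\sqrt{d_id_v}/E$ when $\operatorname{dist}(i,v)\equiv L\pmod2$ and zero otherwise. The negative arms contain $s$ feature nodes of each parity. Pairing the indicator of the $s'\ge s/2$ remaining readers with that of the feature nodes gives

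$$s'b\ge\frac{s's}{9s}-e^{-5}\sqrt{4ss'}.$$

Hence $b\ge1/9-\sqrt8\,e^{-5}\ge1/12$. ∎

### B.2 The instance

Let $1\le R\le B\sqrt{\tau/2}$, and let $J$ be a positive integer with $Jk\ell\le n/8$. Let $s$ be the largest multiple of $k\ell$ with $Js\le n/8$, so that $Js\ge n/16$. The graph $\mathcal G$ is the disjoint union of the following parts.

- One gadget for each $j=1,\dots,J$.
- One *decoy* for each switch. A decoy is an isolated node with zero feature and the label of its switch.
- $\lfloor n/2\rfloor$ *anchors* with label $+1$. Each is joined to its own unlabeled partner, and both have feature $e_0/R$. Thus $z_i=e_0/R$ for an anchor, at every depth.
- Isolated labeled nodes with zero features, which bring the number of labeled nodes to $n$.

These features satisfy $\|x_i\|^2\le2$ and $\|X\|_F^2\le8Js+n\le2n$. The actual instance multiplies them by $\alpha=R/\sqrt\tau\le B/\sqrt2$, so it belongs to the class in Theorem 2.

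Its iterates are $1/\alpha$ times the iterates for the unscaled features with hyperparameters $\alpha^2\eta$ and $\lambda/\alpha^2$. We analyze the latter and multiply distances by $\sqrt\tau/R$ at the end. In these *normalized units*,

$$\tau=R^2,\qquad \rho\ge2\eta,\qquad \operatorname{avg}\|z_i^u\|^2\le4. \tag{8}$$

### B.3 Bounds on the retrained weights

**Lemma 6.** *Work in normalized units. Suppose at most $n/8$ labeled nodes are deleted, possibly none, and at most $Jk/(32R)$ of them are switches.*

1. *For $t\le T$, we have $u_t^0\ge\tau_t/(32R)$.*
2. *If gadget $j$ loses no switch, then $u_T^j\le R/\sqrt J$.*
3. *If $J=kR$, and gadget $j$ loses a switch and at most half of its readers, then $u_T^j\ge c_0R^2/(128J)$.*

*Proof.* The update is $u_{t+1}=\rho u_t+\eta\operatorname{avg}\sigma(-u_t^\top z_i^u)z_i^u$. By (8) and $\sigma'\le1/4$, each scalar comparison map used below is nondecreasing.

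(1) Column $j$ of $X$ has squared norm at most $4s$, and gadget $j$ has at most $2s$ labeled nodes. So $\sum b_i\le\sqrt{8s^2}\le3s$ over that gadget. If gadget $j$ loses $q_j$ switches, (G1) bounds the total negative contribution to coordinate $0$ of the average by

$$\frac{3s}{rk}\sum_jq_j\le\frac1{Jk}\sum_jq_j\le\frac1{32R}.$$

At least $n/4$ anchors remain. Therefore

$$u_{t+1}^0\ge\rho u_t^0+\frac\eta{4R}\sigma(-u_t^0/R)-\frac\eta{32R}.$$

At $u_t^0=\tau_t/(32R)$, the sigmoid is at least $\sigma(-1)\ge1/4$, so the right side is at least $\tau_{t+1}/(32R)$. The claim follows by induction.

(2) All $a_i$ in gadget $j$ are nonnegative, and $u_t^0\ge0$. Hence $u_t^j$ is at most the $t$-th gradient iterate of the scalar function

$$f(x)=\frac\lambda2x^2+\frac1r\sum_i\phi(b_ix),$$

where the sum runs over the remaining labeled nodes of the gadget. Since $f(0)\le2s/r\le1/(2J)$, Lemma 1 gives the claim.

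(3) Put $\underline u_t=c_0\tau_t/(64J)$. By (G2), part 1 and $J=kR$, every remaining reader of gadget $j$ has $u_t^\top z_i^u\le b_i(u_t^j-\underline u_t)$. All other nodes contribute nonnegatively to coordinate $j$. Thus

$$u_{t+1}^j\ge\rho u_t^j+\frac\eta r\sum_{\text{readers}}b_i\,\sigma\big(-b_i(u_t^j-\underline u_t)\big).$$

At $u_t^j=\underline u_t$, the right side is at least $\rho\underline u_t+\eta c_0s/(4n)\ge\underline u_{t+1}$. So $u_T^j\ge\underline u_T$, and $\tau_T\ge R^2/2$ finishes the proof. ∎

### B.4 Two indistinguishable graphs

**Parameters.** Set $c_0=3^{-80}$, $c_1=(c_0/256)^2$, $c_2=2^{-10}$ and $c_3=c_1c_2/16$. We make no attempt to optimize these constants. For small enough $c$, the hypotheses give $p\le c_3$ and $B\sqrt{\tau/2}\ge16/c_1$, where $\tau$ has its original value.

If $L<80$, use the first gadget, with $\ell=1$. Otherwise use the second, with $\ell=\lfloor\min\{\sqrt{L/80},\,c_3/p\}\rfloor$. Define

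$$R=\Big\lfloor\min\Big\{B\sqrt{\tau/2},\ \frac{c_2}{p\ell}\Big\}\Big\rfloor,\qquad \chi=p\ell R,\qquad k=\Big\lfloor\min\Big\{c_1R,\ \sqrt{\frac n{8\ell R}}\Big\}\Big\rfloor,\qquad J=kR.$$

Then $R\ge8/c_1$ and $\ell R/n\le\chi\le c_2$, so $k\ge8$. Also $Jk\ell\le n/8$, as required. The expected number of deleted switches is $\mu=pJk\ell=k^2\chi$.

**Good switches.** Call a deleted switch *good* if all of the following hold:

- no other switch or decoy of its gadget is deleted;
- at most half of the readers of its gadget are deleted;
- at most $16\mu$ other switches and decoys are deleted in total.

Given that one node is deleted, each other labeled node is deleted with probability at most $p$. By a union bound and Markov's inequality, the three conditions fail with total conditional probability at most

$$2k\ell p+2p+\tfrac18\le4\chi+\tfrac18\le\tfrac12.$$

The number $Y$ of good switches therefore satisfies $\mathbb EY\ge\mu/2$, and always $Y\le1+16\mu$. It follows that

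$$\mathbb E\sqrt Y\ge\frac{\mathbb EY}{\sqrt{1+16\mu}}\gtrsim\min\{\mu,\sqrt\mu\}. \tag{9}$$

**The second graph.** Obtain $\mathcal G'$ from $\mathcal G$ by moving all edges of each switch to its decoy. The two instances have the same features, labels and training set. They are isomorphic, so they also have the same trained weights $w$. Let $w_u$ and $w_u'$ be their retrained weights for a common request.

If $Y\ge1$, the request contains at most $1+16\mu\le k^2/32=Jk/(32R)$ switches and decoys. So Lemma 6 applies to both graphs. Good switches lie in distinct gadgets. Each such gadget falls under part 3 in $\mathcal G$ and under part 2 in $\mathcal G'$. Since $k\le c_1R$, the corresponding coordinates differ by at least

$$\frac{c_0R}{128k}-\sqrt{\frac Rk}\ge\frac{c_0R}{256k}.$$

Thus $\|w_u-w_u'\|\gtrsim(R/k)\sqrt Y$ in normalized units. With (9),

$$\mathbb E\|w_u-w_u'\|\gtrsim\frac Rk\min\{\mu,\sqrt\mu\},\qquad \mathbb E\|w_u-w_u'\|^2\gtrsim R^2\chi.$$

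If $k=\lfloor c_1R\rfloor$, the first bound is $\gtrsim R\min\{R\chi,\sqrt\chi\}$. Otherwise $k^2\ge n/(32\ell R)$, so $\mu\ge m/32\ge1/32$ and the first bound is $\gtrsim R\sqrt\chi$. Returning to the original units, we have in both cases

$$\mathbb E\|w_u-w_u'\|\gtrsim\sqrt\tau\min\{R\chi,\sqrt\chi\},\qquad \mathbb E\|w_u-w_u'\|^2\gtrsim\tau\chi. \tag{10}$$

If the minimum defining $\ell$ or $R$ is attained at its second entry, then $\chi\ge c_3/2$, and the bounds in (10) are $\gtrsim\sqrt\tau$ and $\gtrsim\tau$. Otherwise $R\gtrsim B\sqrt\tau$ and $\chi\gtrsim p\sqrt L\,B\sqrt\tau$. In either case, they are $\gtrsim\Delta_1(p\sqrt L)$ and $\gtrsim\Delta_2(p\sqrt L)$.

Run an edge-oblivious method on both graphs with the same request and the same internal randomness. It returns the same $\hat w$ on both, and

$$\|\hat w-w_u\|+\|\hat w-w_u'\|\ge\|w_u-w_u'\|,\qquad \|\hat w-w_u\|^2+\|\hat w-w_u'\|^2\ge\tfrac12\|w_u-w_u'\|^2.$$

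Taking expectations proves Theorem 2. ∎

## C Proof of Proposition 1

Use the instance of Appendix B.2 with the first gadget of Lemma 5, and set

$$c_0=3^{-L-1},\qquad J=\ell=1,\qquad R=B\sqrt{\tau/2},\qquad k=\Big\lfloor\min\Big\{\frac{c_0^2R}{128\log R},\ \frac1{8p}\Big\}\Big\rfloor.$$

For small enough $c_L$, the number $R$ is as large as needed below, $1\le k\le n/8$, and $m\le n/32\le s/2$. The Newton update scales in the same way as the weights, so we work in normalized units, where $\lambda=R^{-2}$. In this instance only readers have $b_i\ne0$, and they satisfy $c_0\le b_i\le1$.

**Before deletion.** The minimizer does not depend on $\eta$, so we may choose any $\eta$ satisfying (8). Lemma 6(1) with the empty request and $t\to\infty$ gives $w^0\ge R/32$. Readers have $a_i=0$ before deletion, so stationarity in coordinate $1$ gives

$$0\le R^{-2}w^1=\frac1n\sum_{\text{readers}}b_i\sigma(-b_iw^1)\le e^{-c_0w^1}.$$

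Hence $w^1\le(2/c_0)\log R$.

**After deletion.** Some switch is deleted with probability at least $1-(1-p)^k\ge pk/2$. On this event, (G2) shows that every remaining reader has

$$w^\top z_i^u\le b_i\Big(w^1-\frac{c_0R}{32k}\Big)\le-2\log R.$$

At such a margin, $|\phi'|\ge1/2$ and $\phi''\le R^{-2}=\lambda$. At least $n/32$ readers remain, so

$$\partial_1F^u(w)\le\lambda w^1-c_0/64\le-c_0/128.$$

By (8), the row of $\nabla^2F^u(w)$ indexed by coordinate $1$ has norm at most $\lambda+\lambda\operatorname{avg}\|z_i^u\|^2\le5\lambda$. That row of the equation $\nabla^2F^u(w)(w_N-w)=-\nabla F^u(w)$ forces

$$\|w_N-w\|\ge c_0R^2/640.$$

By (2), $\|w-w_u\|\le\sqrt6R$. So for large $R$ we have $\|w_N-w_u\|\ge c_0R^2/1280$ on this event. Multiplying by the probability of the event and returning to the original units gives

$$\mathbb E\|w_N-w_u\|\ge\frac{c_0}{2560}\,pkR\sqrt\tau\ge c_L\min\Big\{\frac{pB^2\tau^{3/2}}{\log(B^2\tau)},\ B\tau\Big\}.\qquad∎$$
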